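# Economic lot-sizing with remanufacturing: a tight evaluation bound for concave costs and an $O(T\log T)$ algorithm for linear costs

Claude

*Autonomous unpublished manuscript*

We study single-item production planning with remanufacturing and disposal over $T$ periods. Golany, Yang and Yu proved this problem NP-hard for general concave costs and solved it in $O(T^3)$ time for linear costs. We sharpen both results. When concave costs are accessed by evaluating them, we prove, without any complexity assumption, that $2^{\Omega(T)}$ evaluations are necessary. For integer data with total demand and total returns at most $N$, and $T\ge 4\log_2N$, the worst-case number of evaluations is $\Theta(TN)$. We also solve such integer instances, for any $T$, in $O(T^4N\log N)$ operations, so the exponent of $N$ is settled up to factors polynomial in $T$. For arbitrary time-varying linear costs we give a deterministic algorithm that uses $O(T\log T)$ arithmetic operations.

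## 1. Introduction

We consider a firm that must meet known demands for one product over a finite horizon, without backlogging. Known quantities of used items come back in each period. A used item can be stored, disposed of, or remanufactured into an item that is as good as new. New items can also be produced and stored. Each of these five activities has its own cost function in each period. Reusable containers and repairable tools are typical applications.

Golany *et al.* (2001) formulated this model as a network flow problem. Their Theorem 1 states that it is NP-hard for general concave costs, and they noted that it can be solved in pseudo-polynomial time. For linear costs they gave an $O(T^3)$ algorithm.

Later work on concave costs established hardness for narrower classes. Van den Heuvel (2004) and Yang *et al.* (2005) proved NP-hardness for stationary costs. Retel Helmrich *et al.* (2014) proved it for both separate and joint set-ups, whereas Teunter *et al.* (2006) solved a stationary joint set-up model in polynomial time. Arulselvan *et al.* (2021) ruled out a fully polynomial approximation scheme unless P = NP. Kilic and van den Heuvel (2019) decomposed optimal plans into subproblems and derived polynomial-time heuristics.

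These hardness results restrict algorithms only under a complexity assumption, and they do not determine how much work the problem takes. The natural dynamic program records both inventories, so it has of the order of $N^2$ states per period, where $N$ bounds total demand and total returns.

For linear costs, general network flow methods now improve on $O(T^3)$. The algorithm of Orlin (1993) takes $O(T^2\log^2T)$ operations, and one logarithm can be saved because the network is planar. The planar algorithm of Dong *et al.* (2022) runs in nearly linear time, but it is randomized and its operation count depends on the size of the numbers. Nearly linear strongly polynomial bounds are known for lot-sizing without returns (Ahuja and Hochbaum, 2008) and for outerplanar networks (Kaplan and Nussbaum, 2013). The remanufacturing network belongs to neither class.

We prove three main results.

- **An unconditional lower bound (Theorem 1).** An algorithm that accesses concave costs by evaluating them needs at least $2^{T/2-4}$ evaluations, even if it is randomized. For integer data with $N\ge16$ and $T\ge4\log_2N$, it needs $TN/128$ evaluations, while $5TN$ always suffice.
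- **An algorithm that is nearly linear in $N$ (Theorem 2).** Concave instances with integer data can be solved in $O(T^4N\log N)$ operations.
- **An $O(T\log T)$ algorithm for linear costs (Theorem 3).** It is deterministic and strongly polynomial, and it needs no relation among the cost coefficients.

Theorem 1 concerns the evaluation model. For explicitly given set-up costs, Proposition 1 shows that the exponent of $N$ in Theorem 2 is also best possible, assuming the Strong Exponential Time Hypothesis (SETH).

Section 2 defines the problem and gives an example. Section 3 treats concave costs and Section 4 treats linear costs. Section 5 lists the questions that remain.

## 2. Problem definition and model formulation

We use the notation of Golany *et al.* (2001). For $t=1,\dots,T$:

- $B_t\ge0$ and $D_t\ge0$ are the returns and the demand;
- $x_t$, $z_t$ and $v_t$ are the quantities produced, remanufactured and disposed of;
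- $y_t$ and $u_t$ are the closing stocks of new and used items;
- $P_t,R_t,S_t,H_t,W_t$ are the costs of $x_t,z_t,v_t,y_t,u_t$, respectively.

All cost functions vanish at zero, and only $S_t$ may be negative. The Production and Remanufacturing Planning problem is

$$\text{(PRP)}\qquad \min\ \sum_{t=1}^T\big[P_t(x_t)+R_t(z_t)+S_t(v_t)\big]+\sum_{t=1}^{T-1}\big[H_t(y_t)+W_t(u_t)\big]$$

subject to

$$x_t+z_t+y_{t-1}-y_t=D_t,\qquad z_t+v_t+u_t-u_{t-1}=B_t,\qquad x_t,y_t,z_t,u_t,v_t\ge0 .$$

We take $u_0=y_0=u_T=y_T=0$. Other prescribed values reduce to this case: add $u_0$ to $B_1$ and $y_T$ to $D_T$, then net $y_0$ against the earliest demands and $u_T$ against the latest returns. This only translates the holding cost functions. For any vector $g$ we write $g_{ij}=g_i+\dots+g_j$, with empty sums equal to zero.

The underlying network has nodes $O$, $U_t$ and $V_t$. The arcs $(O,V_t)$, $(U_t,V_t)$ and $(U_t,O)$ carry $x_t$, $z_t$ and $v_t$. The arcs $(V_t,V_{t+1})$ and $(U_t,U_{t+1})$ carry $y_t$ and $u_t$. Node $U_t$ supplies $B_t$ and node $V_t$ demands $D_t$.

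The feasible plans form a polytope. At a vertex, the arcs with positive flow form a forest, and the flows are integers if $B$ and $D$ are. A concave cost is minimized at a vertex (Zangwill, 1969). Concavity is meant on $[0,\infty)$, so set-up costs are included.

An instance has *size at most $N$* if $B$ and $D$ are integral and $B_{1T},D_{1T}\le N$. No flow then exceeds $N$. An *evaluation* returns the value of one cost function at one real point chosen by the algorithm. Since an integral optimum exists, $5TN$ evaluations determine an optimal plan.

**Example**

Consider two periods, each with four returns and a demand of four, and suppose that three used items are on hand at the start. In the first period, producing $x>0$ items costs $256+32x$, remanufacturing costs 400 regardless of quantity, and holding a used item costs 8. Holding new items after the first period and remanufacturing in the second are free.

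*Scenario 1.* Produce four items in the first period and remanufacture four in the second. This costs $384+8\cdot7=440$ and leaves seven used items.

*Scenario 2.* Remanufacture all seven items in the first period, hold three of them, and remanufacture one in the second. This costs 400 and leaves three used items.

The difference in cost is $7^2-3^2$. Thus concave costs can charge a *convex* function of the remaining stock. The lower bound below is built on this effect.

## 3. Computational complexity when the costs are concave

We first force a used stock $\sigma$ to cost $\sigma^2$ plus a constant, for exponentially many values of $\sigma$. Strictly concave holding costs then cancel the square, so all these values tie. Finally we lower one cost value, which is a standard adversary device. Exponentially many points in convex position also underlie the parametric examples of Carstensen (1983).

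**Theorem 1.** *Let $m\ge2$ and $T\ge2m+1$. Suppose that an algorithm finds an optimal plan, or the optimal cost, with probability at least $2/3$ on every concave instance with $T$ periods and size at most $2^{m+2}$. Then it makes at least*

$$(T-2m)\,2^{m-3}$$

*evaluations in the worst case. This holds even if all costs are nonnegative and nondecreasing, and all functions except $W_{2m},\dots,W_{T-1}$ are known to the algorithm and have set-up-plus-linear form.*

**Proof.** Put $n=2^m$, $L=T-2m$ and

$$C^*=25\sum_{i=0}^{m-1}4^i+8n^2 .$$

*The base instance.* An arc is *forbidden* if it has a linear cost with slope $C^*+1$. Every arc not mentioned below is forbidden, including all disposal arcs. Demands and returns not mentioned are zero.

For $i=0,\dots,m-1$, *stage $i$* consists of periods $2i+1$ and $2i+2$. Write $a=2^i$. Both periods have returns $a$ and demand $a$. In the first period,

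$$P(x)=16a^2+8ax\quad(x>0),\qquad R(z)=25a^2\quad(z>0),\qquad W(u)=2au,\qquad H(y)=0 .$$

In the second period remanufacturing is free. Holding used items at the end of the second period is also free, except in the last stage.

Let $\varphi(u)=4nu-u^2$ for $u=0,1,\dots,2n$. Extend $\varphi$ by linear interpolation, and keep it constant beyond $2n$. It is concave and nondecreasing. Set $W_t=\varphi/L$ for the $L$ periods $t=2m,\dots,T-1$.

In period $T$ the demand is $2n$, remanufacturing is free, and $P_T(x)=4nx$. Total demand and total returns are both below $4n=2^{m+2}$.

*The cost of a stage.* An integral plan that uses a forbidden arc costs more than $C^*$. Consider an integral plan that uses none.

Let $\sigma$ and $\sigma'$ be the used stocks entering and leaving stage $i$. Let $x$ and $z$ be the quantities produced and remanufactured in its first period. No new items enter or leave the stage, and nothing is disposed of. Hence $x\le2a$ and $\sigma'=\sigma+x$. By induction, $\sigma\le2a-2$ and $\sigma'\le 4a-2$.

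We claim that the cost of the stage, not counting $W_{2m}$, is at least

$$25a^2+\sigma'^2-\sigma^2. \tag{1}$$

There are three cases.

- If $x=0$, then $z>0$ and $\sigma'=\sigma$. The cost is at least $25a^2$.
- If $x>0$ and $z>0$, the cost is at least $41a^2\ge25a^2+\sigma'^2$.
- If $x>0$ and $z=0$, then $x\ge a$, and $\sigma+a$ used items are held after the first period. The cost is
$$16a^2+8ax+2a(\sigma+a)=25a^2+\big[(\sigma+a)^2-\sigma^2\big]+8a(x-a).$$
This is at least (1), because $\sigma'^2-(\sigma+a)^2=(x-a)(2\sigma+x+a)\le 7a(x-a)$.

If $\sigma<a$, the bound (1) is attained in two ways. Producing $a$ items in the first period and remanufacturing $a$ in the second gives $\sigma'=\sigma+a$. Remanufacturing $\sigma+a$ items in the first period and $a-\sigma$ in the second gives $\sigma'=\sigma$.

*The ties.* Let $j=u_{2m}\le 2n-2$. This stock is held until period $T$ and is then remanufactured. Summing (1), the whole plan costs at least

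$$25\sum_{i=0}^{m-1}4^i+j^2+\varphi(j)+4n(2n-j)=C^*.$$

Every $j\in\{0,\dots,n-1\}$ is attained at cost exactly $C^*$: in stage $i$, produce if the $i$th binary digit of $j$ is one, and remanufacture otherwise. So the base instance has optimal cost $C^*$.

*The hidden improvement.* For $2m\le t<T$ and $1\le j<n$, define the instance $(t,j)$ by lowering $W_t(j)$ by $1/L$ and interpolating again. The second differences of $\varphi$ at $1,\dots,2n-1$ equal $-2$. After the change they equal $0$ at $j$ and are no larger than before elsewhere. So $W_t$ remains concave and nondecreasing.

The instance $(t,j)$ has optimal cost $C^*-1/L$, and every optimal vertex has $u_{2m}=j$. By concavity, every optimal plan is a convex combination of optimal vertices, so it also has $u_{2m}=j$.

Suppose the algorithm makes at most $Q$ evaluations. Fix its random choices and run it on the base instance. Each evaluation would receive a different answer in at most two of the $L(n-1)$ modified instances. The run is therefore identical on all but $2Q$ of them.

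If the output is a plan, it is optimal for at most $L$ of the modified instances. Averaging over the instances and the random choices gives $2Q+L\ge\frac23L(n-1)$.

If the output is the optimal cost, the answer $C^*$ must have probability at least $2/3$ on the base instance and at most $1/3$ on each modified one. This gives $2Q\ge\frac13L(n-1)$.

Since $n\ge4$, either inequality implies $Q\ge Ln/8$. ■

**Corollary 1.** *For $T\ge5$, the concave PRP requires at least $2^{T/2-4}$ evaluations. For odd $T$ this holds with a single unknown cost function. For $N\ge16$ and $T\ge4\log_2N$, the worst-case number of evaluations on instances of size at most $N$ lies between $TN/128$ and $5TN$.*

**Proof.** Take $m=\lfloor (T-1)/2\rfloor$ for the first two statements and $m=\lfloor\log_2N\rfloor-2$ for the third. ■

We now show that the running time, too, can be made nearly linear in $N$. The flow patterns below use the spanning-tree property, as do Golany *et al.* (2001), Yang *et al.* (2005) and Kilic and van den Heuvel (2019). Monge arrays were brought to lot-sizing by Aggarwal and Park (1993).

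We need the following result of Aggarwal *et al.* (1987). Suppose that a matrix with $k$ rows and $l$ columns satisfies $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ whenever $i<i'$ and $j<j'$, and that each entry is available in constant time. Then all row minima can be found in $O(k+l)$ operations. The next lemma is a known type of consequence (see Klawe and Kleitman, 1990), and we include its short proof.

**Lemma 1.** *Let $G:\{0,\dots,N\}\to\mathbb R\cup\{+\infty\}$. Let $C$ be concave on an interval of integers and $+\infty$ outside it. If single values of $G$ and $C$ take constant time, then $\min_\alpha[G(\alpha)+C(\alpha-\beta)]$ can be found for all $\beta\in\{0,\dots,N\}$ in $O(N\log N)$ operations.*

**Proof.** The pairs $(\beta,\alpha)$ with finite $C(\alpha-\beta)$ form a diagonal band in a square, whose side we pad to a power of two. Keep a square if it lies inside the band, discard it if it misses the band, and otherwise split it into quarters and repeat. A square is split only if it meets one of the two boundary lines. Hence there are $O(N/k)$ squares of side $k$, and the kept squares have total side length $O(N\log N)$.

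In a kept square, delete the columns with $G(\alpha)=+\infty$ and reverse the order of the others. By concavity of $C$, the resulting matrix satisfies the inequality above. Its row minima therefore take time linear in its side. ■

**Theorem 2.** *A concave instance of size at most $N$, where $N\ge2$, can be solved exactly with $O(TN)$ evaluations and $O(T^4N\log N)$ arithmetic operations.*

**Proof.** Fix an optimal vertex, and call $t$ a *break* if $u_ty_t=0$. Both $0$ and $T$ are breaks.

Let $t<t'$ be consecutive breaks. Positive holding arcs join $U_{t+1},\dots,U_{t'}$ into a path, and they do the same for $V_{t+1},\dots,V_{t'}$. Every production, remanufacturing or disposal arc of these periods joins two of three objects: the two paths and the node $O$. Since the positive arcs form a forest, at most two of these arcs are positive, and they are of different kinds.

Accordingly, a *pattern* consists of:

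- two times $t<t'$;
- two different kinds of activity, each with one period in $\{t+1,\dots,t'\}$;
- a choice of which stock may be nonzero at time $t$, and which at time $t'$.

There are $O(T^4)$ patterns. The chosen activities may have quantity zero, so the optimal vertex follows a sequence of patterns.

Fix a pattern, and let $\alpha$ and $\beta$ be the values of the chosen stocks at $t$ and $t'$. The two paths and the two activity arcs form a tree containing $O$. The flow on an arc of this tree is, up to sign, the net supply of the part that the arc separates from $O$. Here $\alpha$ acts as an extra supply at one node and $\beta$ as an extra demand at one node. Consequently every flow is a constant plus or minus one of

$$0,\qquad\alpha,\qquad\beta,\qquad\alpha-\beta .$$

Requiring all flows to lie in $[0,N]$ therefore confines each of $\alpha$, $\beta$ and $\alpha-\beta$ to an interval, or excludes the pattern. The cost of periods $t+1,\dots,t'$ has the form

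$$C_1(\alpha)+C_2(\beta)+C_3(\alpha-\beta),$$

where each function is $+\infty$ outside its interval, and $C_3$ is concave on its interval.

These functions can be evaluated in constant time after $O(TN)$ preprocessing. The activities cut each path into at most three stretches. On one stretch the stock is $u_\tau=k+B_{1\tau}$, or $y_\tau=k-D_{1\tau}$, for a fixed integer $k$. It is monotone in $\tau$, so the range need only be checked at the two ends. The holding cost of the stretch is a difference of two prefix sums over $\tau$. We tabulate these sums for all $|k|\le2N$, counting out-of-range terms as zero.

For each time $t$ and each choice of stock, let $F_t(\alpha)$ be the least cost of a sequence of patterns that starts with empty stocks at time $0$ and ends with that stock equal to $\alpha$ and the other equal to zero. Process the patterns in order of $t'$. Each pattern contributes to $F_{t'}(\beta)$ the candidate value

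$$C_2(\beta)+\min_\alpha\big[F_t(\alpha)+C_1(\alpha)+C_3(\alpha-\beta)\big].$$

By Lemma 1, this takes $O(N\log N)$ operations for all $\beta$ together.

Every sequence of patterns with finite cost that ends with empty stocks at time $T$ is a feasible plan, and the optimal vertex is one of them. Hence $F_T(0)$ is the optimal cost. Backtracking gives an optimal plan. ■

By Corollary 1, no algorithm in the evaluation model runs in time $N^{1-\varepsilon}T^{O(1)}$ for a fixed $\varepsilon>0$. A conditional version holds for explicit costs. It follows from a reduction in the style of van den Heuvel (2004) and Retel Helmrich *et al.* (2014), together with a theorem of Abboud *et al.* (2022): under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that SUBSET SUM with $n$ numbers and target $A$ cannot be solved in time $O(A^{1-\varepsilon}2^{\delta n})$.

**Proposition 1.** *Under SETH, for every $\varepsilon>0$, no algorithm solves the PRP with stationary set-up-plus-linear costs in time $N^{1-\varepsilon}T^{O(1)}$.*

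**Proof.** Let the numbers be $a_1,\dots,a_n\in\{1,\dots,A\}$. Take $T=n$, $D_t=a_t$ and $B_1=A$, with no other returns. Production and remanufacturing each have set-up cost 1 and no unit cost. Let $H(y)=2y$, $W(u)=0$ and $S(v)=v$.

In an integral plan, each period either has a set-up or inherits a new item at cost at least 2. So the cost is at least $n$. Equality holds exactly when each period has one set-up, no new item is held and nothing is disposed of. Such a plan exists exactly when some of the $a_t$ sum to $A$. The instance has size at most $nA$. ■

## 4. Solution when the costs are linear

In this section $P_t,H_t,R_t,W_t,S_t$ denote unit costs, and the data need not be integral. We enter the demands in chronological order and keep the plan optimal, as in the successive shortest path approach of Ahuja and Hochbaum (2008). With remanufacturing, one augmenting path may cross between the two inventories many times. We avoid tracing these paths by eliminating $z$ from the problem.

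We first remove the holding costs. Put $h_t=H_{1,t-1}$ and $w_t=W_{1,t-1}$. Summation by parts gives

$$\sum_tH_ty_t=\sum_th_t(D_t-x_t-z_t),\qquad \sum_tW_tu_t=\sum_tw_t(z_t+v_t-B_t).$$

Up to a constant, holding is then free, and the three activities cost $P_t-h_t$, $R_t-h_t+w_t$ and $S_t+w_t$ per unit. Following Golany *et al.* (2001), we assign each produced or discarded item to its cheapest admissible period. Define

$$p_t=\min_{\tau\le t}(P_\tau-h_\tau),\qquad r_t=R_t-h_t+w_t,\qquad s_t=\min_{\tau\ge t}(S_\tau+w_\tau).$$

Let $b_t$ be the part of $B_t$ that is eventually remanufactured. Let $d_t$ be the part of $D_t$ that is met by remanufactured items. Decomposing a plan into the routes of its items shows that the PRP is equivalent to

$$\text{(RP)}\qquad\min\ \sum_t\big[p_t(D_t-d_t)+s_t(B_t-b_t)+r_tz_t\big]$$

subject to

$$0\le b\le B,\quad 0\le d\le D,\quad z\ge0,\quad d_{1t}\le z_{1t}\le b_{1t}\ \ (1\le t\le T),\quad d_{1T}=b_{1T}.$$

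Call $(b,d)$ *admissible* if $0\le b\le B$, $0\le d\le D$, $d_{1t}\le b_{1t}$ for all $t$, and $d_{1T}=b_{1T}$.

Next we form the Cartesian tree of $r$ (Vuillemin, 1980). Its root is the interval $[1,T]$. The children of an interval are the nonempty pieces left after deleting its leftmost period of least $r$. There are $T$ intervals, and any two are nested or disjoint.

For a tree interval $I=[I^-,I^+]$, let $\Delta_I$ be the minimum of $r$ on $I$ minus the minimum of $r$ on its parent. For the root, let $\Delta_I$ be the minimum of $r$. Thus $\Delta_I\ge0$ except possibly at the root. The smallest tree interval containing $[i,j]$ has its deleted period in $[i,j]$, so

$$\min_{i\le\tau\le j}r_\tau=\sum_{I\supseteq[i,j]}\Delta_I. \tag{2}$$

Define the *excess* of $I$ by

$$e_I=d_{1,I^+}-b_{1,I^--1}.$$

Since $b,d\ge0$,

$$I'\subseteq I\quad\text{implies}\quad e_{I'}\le e_I. \tag{3}$$

**Lemma 2.** *For admissible $(b,d)$, the least feasible value of $\sum_tr_tz_t$ is $\sum_I\Delta_I\max(e_I,0)$.*

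**Proof.** By (2) with $i=j$, we have $\sum_tr_tz_t=\sum_I\Delta_Iz_{I^-I^+}$. Every feasible $z$ satisfies $z_{I^-I^+}\ge\max(e_I,0)$, with equality at the root. This proves the lower bound.

For the converse, match the items in first-in, first-out order. The item at position $\xi\in(0,b_{1T}]$ is returned in the first period $i$ with $b_{1i}\ge\xi$. It is demanded in the first period $j$ with $d_{1j}\ge\xi$, and $j\ge i$ by admissibility. Remanufacture it in a cheapest period of $[i,j]$. The resulting $z$ is feasible.

By (2), this item pays $\Delta_I$ exactly when $[i,j]\subseteq I$, that is, when $b_{1,I^--1}<\xi\le d_{1,I^+}$. These positions have total length $\max(e_I,0)$. ■

We now start from zero demand and $b=d=0$, and raise the demands to their true values one period at a time. Let $D'$ be the demand entered so far, and let $t$ be the current period. Admissibility forces $b_\tau=d_\tau=0$ for $\tau>t$.

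Call a tree interval *open* if it contains $t$, and *closed* if $I^+<t$. Call it *active* if it is closed and $e_I>0$. An open interval has $e_I=b_{I^-t}\ge0$, and an interval starting after $t$ has $e_I=0$.

We allow three kinds of move when $D'_t$ rises by $\varepsilon$.

- **Produce.** Leave $(b,d)$ unchanged.
- **Use return $i$**, where $i\le t$ and $b_i<B_i$. Raise $b_i$ and $d_t$ by $\varepsilon$.
- **Release demand $j$**, where $j<t$ and $d_j>0$. Lower $d_j$ and raise $d_t$ by $\varepsilon$.

Each move preserves admissibility as long as $b_i\le B_i$ and $d_j\ge0$.

Using return $i$ raises the excess of the open intervals containing $i$, and lowers that of the closed intervals with $I^->i$. Releasing demand $j$ lowers the excess of the closed intervals with $I^+\ge j$. Each of these changes has size $\varepsilon$, and no other excess changes. By Lemma 2, the three moves raise the objective at the respective *rates*

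$$p_t,\qquad -s_i+\sum_{I\text{ open},\ i\in I}\Delta_I-\sum_{I\text{ active},\ I^->i}\Delta_I,\qquad p_j-\sum_{I\text{ active},\ I^+\ge j}\Delta_I. \tag{4}$$

A rate remains valid until the excess of some active interval reaches zero.

**Lemma 3.** *Let $(b,d)$ be optimal for the demand $D'$, and let $\mu$ be the least rate of an available move. Raising $D'_t$ by any $\varepsilon\ge0$ raises the optimal value of (RP) by at least $\mu\varepsilon$. Hence a move of rate $\mu$ preserves optimality for as long as it is feasible and its rate remains valid.*

**Proof.** Apart from the term $\sum_\tau(p_\tau D'_\tau+s_\tau B_\tau)$, problem (RP) is a minimum-cost circulation problem with the following arcs:

- $(O,U_i)$, with flow $b_i$, capacity $B_i$ and cost $-s_i$;
- $(V_j,O)$, with flow $d_j$, capacity $D'_j$ and cost $-p_j$;
- the uncapacitated remanufacturing arcs, with costs $r_\tau$, and the uncapacitated holding arcs, with cost zero.

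Let $f$ be an optimal circulation for $D'$ with the given $(b,d)$. Let $f'$ be an optimal circulation after the increase. Decompose $f'-f$ into simple cycles, each of which changes every one of its arcs in the same direction as $f'-f$.

A cycle that does not raise $d_t$ is a residual cycle of the old problem, so its cost is nonnegative. If $d_t<D'_t$, this is true of every cycle. The objective then rises by at least $p_t\varepsilon\ge\mu\varepsilon$.

If $d_t=D'_t$, the cycles that raise $d_t$ carry a total amount $\varepsilon'\le\varepsilon$. Such a cycle is simple, so it has exactly one other arc at $O$. It therefore raises one $b_i$ or lowers one $d_j$.

Pushing a small amount around this cycle gives a feasible solution for a correspondingly increased $D'_t$. Its pair $(b,d)$ is thus obtained by one of the available moves. By Lemma 2, the unit cost of the cycle plus $p_t$ is at least the rate of that move, and hence at least $\mu$.

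Since $\mu\le p_t$, the objective rises by at least $p_t\varepsilon+(\mu-p_t)\varepsilon'\ge\mu\varepsilon$. ■

The procedure is as follows.

*Step 1.* Compute $p$, $r$, $s$, the Cartesian tree and the weights $\Delta_I$. Set $b=d=D'=0$.

*Step 2.* For $t=1,\dots,T$, repeat the following while $D'_t<D_t$. Choose a move of least rate, and apply it until one of these events occurs:

- (a) $D'_t$ reaches $D_t$;
- (b) the chosen $b_i$ reaches $B_i$;
- (c) the chosen $d_j$ reaches zero;
- (d) the excess of an active interval reaches zero.

*Step 3.* Obtain $z$ by the matching in Lemma 2. Produce each $D_t-d_t$ in a period attaining $p_t$, and dispose of each $B_t-b_t$ in a period attaining $s_t$. Obtain $y$ and $u$ from the balance equations.

**Theorem 3.** *The procedure solves the PRP with arbitrary linear costs. It can be implemented with $O(T\log T)$ additions, subtractions, comparisons and elementary data structure operations. Its plan is integral when $B$ and $D$ are.*

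**Proof.** Optimality follows from Lemmas 2 and 3. With integral quantities, all move lengths are integral.

*Number of moves.* No move lowers any $b_i$, raises $d_j$ for $j<t$, or raises the excess of a closed interval. Hence each of the events (a)–(d) occurs at most $T$ times, and there are at most $4T$ moves. Each interval opens, closes, becomes active and ceases to be active at most once.

*Choosing a move.* A balanced tree with lazy additions supports range addition, range minimum, and enabling or disabling an entry, each in $O(\log T)$ operations. We store the second expression in (4) in one such tree, indexed by $i$. We store the third in another, indexed by $j$. An entry is enabled exactly when its move is available.

When $I$ opens, we add $\Delta_I$ to the entries $i\in I$, and we undo this when $I$ closes. When $I$ becomes active, we subtract $\Delta_I$ from the entries $i<I^-$ and $j\le I^+$, and we undo this when it ceases to be active. These updates cost $O(T\log T)$ in total. A cheapest move is found by two minimum queries and a comparison with $p_t$.

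We also maintain prefix sums of $b$ and $d$, so that any excess can be computed in $O(\log T)$ operations.

*Detecting event (d).* By (3), all active intervals keep a positive excess as long as the inclusion-minimal active intervals do. So it suffices to monitor the minimal ones. They are pairwise disjoint, and we keep them with their excesses in a third balanced tree, ordered from left to right.

Each of the conditions $I^->i$ and $I^+\ge j$ selects a suffix of this order. Thus one search and one suffix minimum give the length allowed by event (d), and one suffix addition records the move.

Again by (3), an active interval is minimal exactly when it has no active child. When several intervals close together, we process children before parents, and we insert each active interval that has no active child.

When a stored excess reaches zero, we delete the interval and mark it inactive. If its parent is marked active and now has no active child, we compute the parent's excess and insert it. If that excess is zero, the parent is deleted in turn. Each interval is inserted and deleted at most once, so this work also takes $O(T\log T)$ operations.

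*The remaining steps.* Step 1 needs prefix and suffix scans and $T$ range-minimum queries on $r$. In Step 3, merging the cumulative sums of $b$ and $d$ gives at most $2T$ batches, each needing one range-minimum query. Both steps take $O(T\log T)$ operations. ■

## 5. Final comments

For general concave costs, we have complemented the NP-hardness theorem of Golany *et al.* (2001) with an unconditional lower bound in the evaluation model. For $T\ge4\log_2N$, the bound is tight to within a constant factor: in the worst case, an exact algorithm must make a constant fraction of the evaluations needed to tabulate all the costs. For linear costs, we have reduced the operation count from $O(T^3)$ to $O(T\log T)$.

Several questions remain. The running time in Theorem 2 exceeds the evaluation bound by a factor of order $T^3\log N$. Enumerating forests solves the concave problem in $2^{O(T)}$ operations, so Corollary 1 has the right exponential order, but we have not determined the best base. The instances in Theorem 1 have time-varying costs, and we do not know whether the same bound holds for stationary ones.

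Finally, we have not shown that the logarithm in Theorem 3 is necessary. That theorem also relies on remanufacturing having no capacity limit, and convex remanufacturing costs would need a replacement for Lemma 2.

## References

- Abboud, A., Bringmann, K., Hermelin, D. and Shabtay, D. (2022) SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, **18**(1).
- Aggarwal, A., Klawe, M.M., Moran, S., Shor, P. and Wilber, R. (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica*, **2**, 195–208.
- Aggarwal, A. and Park, J.K. (1993) Improved algorithms for economic lot size problems. *Operations Research*, **41**, 549–571.
- Ahuja, R.K. and Hochbaum, D.S. (2008) Solving linear cost dynamic lot-sizing problems in $O(n\log n)$ time. *Operations Research*, **56**, 255–261.
- Arulselvan, A., Akartunalı, K. and van den Heuvel, W. (2021) Economic lot-sizing problem with remanufacturing option: complexity and algorithms. *Optimization Letters*, doi:10.1007/s11590-021-01768-3.
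- Carstensen, P.J. (1983) Complexity of some parametric integer and network programming problems. *Mathematical Programming*, **26**, 64–75.
- Dong, S., Gao, Y., Goranci, G., Lee, Y.T., Peng, R., Sachdeva, S. and Ye, G. (2022) Nested dissection meets IPMs: planar min-cost flow in nearly-linear time. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.
- Golany, B., Yang, J. and Yu, G. (2001) Economic lot-sizing with remanufacturing options. *IIE Transactions*, **33**, 995–1003.
- Kaplan, H. and Nussbaum, Y. (2013) Min-cost flow duality in planar networks. arXiv preprint.
- Kilic, O.A. and van den Heuvel, W. (2019) Economic lot sizing with remanufacturing: structural properties and polynomial-time heuristics. *IISE Transactions*, **51**.
- Klawe, M.M. and Kleitman, D.J. (1990) An almost linear time algorithm for generalized matrix searching. *SIAM Journal on Discrete Mathematics*, **3**, 81–97.
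- Orlin, J.B. (1993) A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, **41**, 338–350.
- Retel Helmrich, M.J., Jans, R., van den Heuvel, W. and Wagelmans, A.P.M. (2014) Economic lot-sizing with remanufacturing: complexity and efficient formulations. *IIE Transactions*, **46**, 67–86.
- Teunter, R.H., Bayındır, Z.P. and van den Heuvel, W. (2006) Dynamic lot sizing with product returns and remanufacturing. *International Journal of Production Research*, **44**, 4377–4400.
- Van den Heuvel, W. (2004) On the complexity of the economic lot-sizing problem with remanufacturing options. Econometric Institute Report EI 2004-46, Erasmus University Rotterdam.
- Vuillemin, J. (1980) A unifying look at data structures. *Communications of the ACM*, **23**, 229–239.
- Yang, J., Golany, B. and Yu, G. (2005) A concave-cost production planning problem with remanufacturing options. *Naval Research Logistics*, **52**, 443–458.
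- Zangwill, W.I. (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. *Management Science*, **15**, 506–527.
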